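# Almost-Linear-Time Computation of Multivariate Normal Probabilities with Matérn Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vecchia-based methods for multivariate normal (MVN) probabilities have linear cost per Monte Carlo sample, but the number of samples they need is not controlled as the dimension $n$ grows. We give a guarantee on the total cost. Consider a Matérn covariance of any smoothness with a fixed positive nugget, arbitrary sites in a bounded domain, and any rectangle whose finite limits are polynomially bounded in $n$. For every $\delta>0$, the MVN probability can be estimated to relative error $\varepsilon$ in $O(n^{1+\delta}\varepsilon^{-2-\delta})$ operations, even when it is exponentially small. The truncated distribution can be sampled to total-variation error $\varepsilon$ in $O(n^{1+\delta}\varepsilon^{-\delta})$ operations. These bounds account for preprocessing, optimization, bias and Monte Carlo error, and their exponent of $n$ is optimal up to $\delta$. The estimation result extends to likelihoods of partially censored Gaussian processes.

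## 1 Introduction

Excursion sets, probit models and censored observations all lead to the probability that a Gaussian vector falls in a rectangle (Bolin and Lindgren, 2015; Durante, 2019). In spatial problems this probability is often exponentially small in the dimension $n$, so only relative error is informative. Posterior inference also requires draws from the corresponding truncated MVN (TMVN) distribution.

The standard tools are separation of variables (Genz, 1992) and minimax exponential tilting (MET; Botev, 2017), which take $O(n^3)$ preprocessing and $O(n^2)$ operations per sample. Cao and Katzfuss (2023) combined MET with the approximation of Vecchia (1988). With conditioning sets of size $m$, their method costs $O(nm)$ per optimization step and per sample. Their Proposition 3 shows that its relative bias decays exponentially in the number of retained entries, under conditions that cover Matérn smoothness $\nu$ in spatial dimension $d$ when $\nu+d/2$ is an integer. The underlying theory concerns noise-free, boundary-conditioned fields (Schäfer et al., 2021; Kang et al., 2024). Neither the number of optimization steps nor the number of samples is bounded in terms of $n$. Indeed, Cao and Katzfuss (2024) observed exponentially decreasing acceptance rates and proposed a heuristic nearest-neighbor sampler in response.

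Complete guarantees are available from log-concave integration. Up to logarithms, it takes $n^4$ function evaluations in general (Lovász and Vempala, 2006), $n^3$ for standard Gaussian measures of convex sets containing the unit ball (Cousins and Vempala, 2018), and $n^{4/3}$ gradient evaluations for well-conditioned densities (Ge et al., 2020). Each evaluation costs at least $n$ operations, so all these bounds are superquadratic. A preliminary low-rank truncation brings them near linear time only for very smooth kernels. For discrete spin systems, recent work has reached subquadratic time (Chen et al., 2026).

We prove that estimation and sampling both take almost linear total time for Matérn covariances with a nugget, the model used in the spatial experiments of Cao and Katzfuss (2023). The smoothness and the sites are unrestricted, and no boundary conditioning is needed. To our knowledge, no such guarantee was known.

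The main idea is that the latent field becomes nearly Gaussian once a small number of coarse-scale variables are fixed. The remaining integral then has an accurate expansion of constant order, whose terms can be summed in near-linear time. The closest analytic result is that of Katsevich and Katsevich (2026), who expand logarithms of concentrating Laplace integrals about the mode and construct polynomial samplers. Our expansion is centered at the mean, and it holds uniformly over rectangles without a concentration assumption on the full distribution.

Section 2 states the main result and separates the scales. Section 3 develops the linear algebra, Section 4 integrates the fine scales, and Section 5 integrates the coarse ones. Section 6 treats censored data, and Section 7 discusses limitations. Proofs are given in the appendix.

## 2 A Two-Scale View of MVN Probabilities

### 2.1 Setting and main result

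Every Matérn kernel can be written as
$$
\mathcal K(s)=c_0\int_0^\infty t^{\nu-1}e^{-\kappa^2t-|s|^2/(4t)}\,dt,\qquad c_0,\kappa,\nu>0. \tag{1}
$$
Let $s_1,\dots,s_n\in[0,1]^d$ be arbitrary sites, possibly repeated, and let
$$
\Sigma=[\mathcal K(s_i-s_j)]_{i,j}+\tau^2I,\qquad 0<\tau\le1 .
$$
For $-\infty\le a_i<b_i\le\infty$, write $\Phi_n(a,b;\Sigma)=\Pr(a\le x\le b)$ with $x\sim N(0,\Sigma)$. Let $B\ge1$ bound the absolute values of the finite limits. For $0<\varepsilon<1/2$, put
$$
\Lambda=\frac{nB}{\tau\varepsilon},\qquad L=\log\Lambda .
$$
We count real arithmetic operations. Elementary functions, rounding, the normal distribution function $\Phi$, its inverse, and uniform random numbers have unit cost.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For fixed $d,\nu,\kappa,c_0$ and $\delta>0$, there are randomized algorithms that, for all sites, limits, $\tau$ and $\varepsilon$ as above,*

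1. *return $\hat P$ such that $|\hat P/\Phi_n(a,b;\Sigma)-1|\le\varepsilon$ with probability at least $3/4$, using $O(n\,\varepsilon^{-2}\Lambda^{\delta}\tau^{-cd/\nu})$ operations;*
2. *return a vector whose law is within total-variation distance $\varepsilon$ of $N(0,\Sigma)$ truncated to $[a,b]$, using $O(n\,\Lambda^{\delta}\tau^{-cd/\nu})$ operations.*

The costs do not depend on the spacing of the sites or on the widths $b_i-a_i$. Taking a median of independent runs reduces the failure probability exponentially. Changing one limit can halve the probability, so every estimation algorithm needs $\Omega(n)$ operations.

Throughout, $\tilde O$ hides powers of $L$, and we may assume that $\Lambda$ exceeds any fixed constant. A quantity is *moderate* if its magnitude is at most $\Lambda^{O(1)}$. It is computed *accurately* if the error can be made at most $\Lambda^{-C}$ for any prescribed constant $C$, with $C$ affecting only constants and powers of $L$ in the cost.

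### 2.2 Separating the scales

Divide $x$ by $\tau$, so that the nugget is one and the amplitude in (1) is $c_0/\tau^2$. Let $K_j$ be the kernel matrix of the part $t\le4^{-j}$ of (1). Its diagonal entries are at most $c_0\tau^{-2}4^{-\nu j}/\nu$. Fix a small $\gamma>0$ and put $\sigma=\Lambda^{-\gamma}$. Let $j_0\ge0$ be the first level at which the diagonal bound is at most $\sigma^2$, and call $K=K_{j_0}$ the *fine covariance*. Thus
$$
K_{ii}\le\sigma^2,\qquad \|K\|\le n\le\Lambda .
$$

The remaining part of (1) is smooth at scale $2^{-j_0}$. Interpolation (Appendix A.4) gives an $n\times q$ matrix $Z$ such that $\Sigma'=ZZ^\top+K+I$ approximates $\Sigma$ accurately, with
$$
q=\tilde O\big((\Lambda^\gamma/\tau)^{d/\nu}\big). \tag{2}
$$
This replacement is harmless even for rare events.

**Proposition 1.** *Let $\Sigma,\Sigma'$ be any positive-definite matrices with $(1-\eta)\Sigma^{-1}\preceq\Sigma'^{-1}\preceq(1+\eta)\Sigma^{-1}$ and $\eta\le1/2$. Put $r_0^2=\min_{a\le x\le b}x^\top\Sigma^{-1}x$. Then*
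$$
\left|\log\frac{\Phi_n(a,b;\Sigma')}{\Phi_n(a,b;\Sigma)}\right|=O\big(\eta(n+r_0^2)\big),
$$
*and the Kullback–Leibler (KL) divergence between the truncated laws obeys the same bound.*

We may therefore write $x=Z\zeta+K^{1/2}\xi+e$ with independent standard normal vectors $\zeta,\xi,e$. Define
$$
V_i(t)=-\log\{\Phi(b_i-t)-\Phi(a_i-t)\},\qquad
U(\xi)=\tfrac12|\xi|^2+\sum_iV_i\big((Z\zeta+K^{1/2}\xi)_i\big).
$$
Integrating out $e$ and then $\xi$ gives
$$
\Phi_n(a,b;\Sigma')=\int e^{-F(\zeta)}\frac{d\zeta}{(2\pi)^{q/2}},\qquad
F(\zeta)=\tfrac12|\zeta|^2-\log\int e^{-U(\xi)}\frac{d\xi}{(2\pi)^{n/2}}. \tag{3}
$$

Although $V_i''$ can be arbitrarily small, the higher derivatives are then small as well.

**Proposition 2.** *Let $\ell_i(t)=\max\{0,\min(t-a_i,b_i-t)\}$ and $w_i=e^{-\ell_i^2/2}+1/\Lambda$. Then*
$$
\tfrac12e^{-\ell_i^2/2}\le V_i''\le1,\qquad |V_i^{(r)}|\le C_rL^{r/2}w_i\quad(r\ge2),
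$$
*where $C_r$ depends only on $r$. Moreover, $\log w_i$ is $\sqrt{2L}$-Lipschitz and $|V_i'(t)|\le1+\operatorname{dist}(t,[a_i,b_i])$.*

## 3 Gaussian Computations at Near-Linear Complexity

Vecchia approximations rely on screening. We use a form of screening that holds at each scale, for all sites and all $\nu$. Its proof uses the conjugation argument of Combes and Thomas (1973).

**Proposition 3.** *Let $0\le j\le J$, and let $D\succeq\theta I$ be diagonal with $\theta\ge6n(K_J)_{11}$. With $c_1=1/(6\sqrt{\nu+d/2})$,*
$$
\big|[(K_j-K_J+D)^{-1}]_{ii'}\big|\le\frac2\theta\exp\big(-c_12^j|s_i-s_{i'}|\big).
$$

For diagonal $W\succeq0$, let $G_W=K(I+WK)^{-1}$. This is the covariance of the fine field given Gaussian observations with precisions $W$. Consider a connected multigraph on vertices $1,\dots,p$, with loops allowed, and vectors $\varphi_1,\dots,\varphi_p\in\mathbb R^n$. The associated *graph sum*, rooted at vertex 1, is the vector with entries
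$$
\sum_{i_2,\dots,i_p}\ \prod_{k=1}^p\varphi_k(i_k)\prod_{\text{edges }(k,k')}G_W(i_k,i_{k'}),\qquad i_1=1,\dots,n .
$$

**Proposition 4.** *Suppose that all inputs below are moderate.*

*(a) Products of $G_W$ or $G_W^{1/2}$ with a vector, $\log\det(I+WK)$, and the graph sum of any fixed graph can be computed accurately in $\tilde O(n)$ time.*

*(b) Let $D\succ0$ be diagonal with moderate inverse. For vectors $g,g',\alpha,\beta,\beta'$, put*
$$
y(t)=(K+D)^{-1}(g+tg'),\qquad r_i(t)=\alpha_iy_i(t)+\beta_i+t\beta_i' .
$$
*After $\tilde O(n)$ preprocessing, each of the following takes $\tilde O(1)$ time: changing the entries of $D$ and of these vectors at one index; computing one $y_i(t)$ accurately; and finding $i$ with $|r_i(t)|\ge n^{-\gamma}\|r(t)\|_\infty-\Lambda^{-C}$.*

The construction is a multiscale Kalman smoother in the spirit of Chou et al. (1994), applied to a kernel splitting of the kind used by Jiang and Greengard (2025). Angleitner et al. (2021) proved related compressibility results for inverse kernel matrices of integer order. Graph sums are evaluated by sorting edges by scale, a device from renormalization theory (Hepp, 1966).

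## 4 Solving for the Mean and the Tilt

Fix a moderate $\zeta$ and absorb $Z\zeta$ into the limits. Define
$$
\Gamma(m)=\max_h\Big\{h^\top m-\log\int e^{h^\top\xi-U(\xi)}\frac{d\xi}{(2\pi)^{n/2}}\Big\}.
$$
The maximizer is the unique $h$ for which $\pi_m\propto e^{h^\top\xi-U(\xi)}$ has mean $m$. By convex duality and integration by parts,
$$
\nabla\Gamma(m)=\mathbb E_{\pi_m}\nabla U,\qquad
\nabla^2\Gamma(m)=\operatorname{Cov}(\pi_m)^{-1},\qquad
F(\zeta)=\tfrac12|\zeta|^2+\min_m\Gamma(m). \tag{4}
$$
As in MET, this is a saddle-point problem in a location and a tilt. Here its value gives the integral exactly, rather than a bound on it.

### 4.1 Expansion at a given mean

**Proposition 5.** *For moderate $m$, both $\Gamma(m)$ and $\nabla\Gamma(m)$ can be computed accurately and deterministically in $\tilde O(n)$ time. In the same time, one can generate a random vector that can be coupled to $K^{1/2}\xi$, $\xi\sim\pi_m$, with expected distance at most $\Lambda^{-C}$.*

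The proof interpolates from a Gaussian at fixed mean, as in Plefka (1982), and iterates a stationary dynamics, as in Parisi and Wu (1981) and Lee et al. (2018). Every iterate is centered. This keeps all of its coordinates of order $\sigma$, so each iteration gains a factor $\sigma$ and a constant number of iterations suffices.

### 4.2 Finding the mean

The condition number of $\Gamma$ can be a power of $n$. We handle this by mirror descent (Lu et al., 2018) with a piecewise quadratic mirror map, for which each step is a quadratic program.

**Proposition 6.** *Let $D\succeq I$ be diagonal, and consider a box with side lengths at least one. If $D$, $g$ and the box are moderate, the minimizer of $\frac12y^\top(K+D)y+g^\top y$ over the box can be computed accurately in $\tilde O(n^{1+\gamma})$ time.*

This auxiliary result follows the robust interior-point approach of Cohen et al. (2019) and van den Brand (2020), which Dong et al. (2021) used for problems of small treewidth. We include a proof because our matrices have a different structure.

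**Proposition 7.** *The minimizer $m^*$ of $\Gamma$ and the value $\Gamma(m^*)$ can be computed accurately and deterministically in $\tilde O(n^{1+\gamma})$ time.*

## 5 Integrating the Coarse Scales

The integral over $\zeta$ in (3) may be far from Gaussian. However, its dimension is small enough for annealed hit-and-run (Kalai and Vempala, 2006; Lovász and Vempala, 2006; Belloni et al., 2015). We record the version of this known method that we need.

**Proposition 8.** *Let $F:\mathbb R^q\to\mathbb R$ satisfy $\nabla^2F\succeq I$, with $q$, $\nabla^2F$ and $\nabla F(0)$ moderate. Using $(qL)^{O(1)}$ operations and accurate evaluations of $F$ at moderate points, one can sample the density proportional to $e^{-F}$ within total variation $\Lambda^{-C}$. Using $(qL)^{O(1)}\varepsilon^{-2}$ of them, one can estimate $\int e^{-F}$ to relative error $\varepsilon/2$ with probability at least $3/4$. The exponents are absolute constants.*

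The algorithm behind Theorem 1 combines these pieces.

> **Algorithm 1.**
> 1. Split the covariance as $ZZ^\top+K+I$.
> 2. Run annealed hit-and-run on $e^{-F}$, evaluating $F$ by (4) and Proposition 7.
> 3. For the probability, return $(2\pi)^{-q/2}$ times the estimate of $\int e^{-F}$.
> 4. For a sample, draw $\zeta$ and compute $m^*$. Draw $K^{1/2}\xi$ by Proposition 5 and set $f=Z\zeta+K^{1/2}\xi$. Return independent $x_i\sim N(f_i,1)$ truncated to $[a_i,b_i]$.

## 6 Application to Partially Censored Data

Suppose that $x_{1:n_1}=z$ is observed, with $|z_i|\le B$, and that each other coordinate is only known to lie in $[a_i,b_i]$. The likelihood $\mathcal L(z)$ is the $N(0,\Sigma)$ density integrated over those intervals. Because Theorem 1 allows arbitrarily narrow intervals, it covers this case too.

**Proposition 9.** *The likelihood $\mathcal L(z)$ can be estimated with the relative error, success probability and cost stated in part 1 of Theorem 1.*

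Marginal likelihoods of probit Gaussian-process models with Matérn priors are covered directly, since they are orthant probabilities with $\tau=1$.

## 7 Conclusions

For Matérn fields with a nugget, we have strengthened linear cost per sample to almost linear total cost at a prescribed relative error. The nugget may also vanish at the rate $n^{-o(1)}$ without changing the exponent of $n$.

Two limitations remain. First, the theorem does not cover $\tau=0$ or domains that grow polynomially with $n$. Its hypotheses therefore do not contain those of the noise-free Vecchia theory, and almost linear total time in that setting is left open. Second, the constants and logarithmic powers are large, particularly for small $\delta$ or $\nu$. We have not implemented Algorithm 1 and make no claim about its speed at practical sample sizes.

## Appendix: Proofs

We use the following standard facts. Let $\pi\propto e^{-U}$ on $\mathbb R^p$, where $U-|\cdot|^2/2$ is convex and may be infinite outside a convex set.

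* **(F1)** $\mathbb E|x-\operatorname{mode}|^2\le p$, by integration by parts.
* **(F2)** Every 1-Lipschitz $g$ satisfies $\Pr(|g-\mathbb Eg|>t)\le2e^{-t^2/2}$ (Bakry et al., 2014).
* **(F3)** If $U$ is smooth with bounded Hessian, then $(\mathbb E\nabla^2U)^{-1}\preceq\operatorname{Cov}(\pi)\preceq\mathbb E[(\nabla^2U)^{-1}]$. These are the Cramér–Rao and Brascamp–Lieb (1976) inequalities.
* **(F4)** Under a standard normal law, $\|g-\mathbb Eg\|_{L^r}\le C_r\|\nabla g\|_{L^r}$, with $C_r$ independent of the dimension (Pisier, 1986).

### A.1 Proof of Proposition 1

Let $h$ be the log ratio of the $N(0,\Sigma')$ density to the $N(0,\Sigma)$ density. Then $|h(x)|\le\eta(n+x^\top\Sigma^{-1}x)$. Denote the truncated laws by $T'$ and $T$. After whitening, (F1) shows that $x^\top\Sigma^{-1}x$ has mean $O(n+r_0^2)$ under both.

Let $\Delta$ be the log ratio of the two probabilities. Since $e^\Delta=\mathbb E_Te^h$ and $e^{-\Delta}=\mathbb E_{T'}e^{-h}$, Jensen's inequality gives $\mathbb E_Th\le\Delta\le\mathbb E_{T'}h$. Finally, $\mathrm{KL}(T\|T')=\Delta-\mathbb E_Th$. ∎

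### A.2 Proof of Proposition 2

Drop the index $i$. If both limits are infinite, then $V=0$ and the claims are trivial. Otherwise, let $e$ be standard normal truncated to $(\alpha,\beta)=(a-t,b-t)$. Write $\bar e$ for its mean, $p(t)=\Phi(\beta)-\Phi(\alpha)$, and $\phi=\Phi'$.

Then $V'=-\bar e$ and $V''=1-\operatorname{Var}e\le1$. For $r\ge3$, $-V^{(r)}$ is the $r$th cumulant of $e$. The bound on $V'$ follows from (F1).

By reflection, assume that $\ell=\max(0,-\alpha)$. The density of $e$ is at most $M=e^{\ell^2/2}\phi(\alpha)/p$, which forces $\bar e-\alpha\ge1/(2M)$. Integration by parts gives
$$
V''=\frac{(\bar e-\alpha)\phi(\alpha)+(\beta-\bar e)\phi(\beta)}{p}\ge\tfrac12e^{-\ell^2/2}.
$$

By (F2), cumulants of each order are uniformly bounded, which proves the derivative bound when $\ell\le1$. When $\ell>1$, we have $p\ge1/2$ and $|p^{(r)}|\le C_r\ell^re^{-\ell^2/2}$ for $r\ge1$. The chain rule gives a bound of the same form for $V^{(r)}$. Considering $\ell\le\sqrt{2L}$ and $\ell>\sqrt{2L}$ separately shows that $\ell^re^{-\ell^2/2}\le C_rL^{r/2}w$, and also that $|w'|\le\sqrt{2L}\,w$. ∎

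### A.3 Proof of Proposition 3

Put $T=4^{-j}$ and $\nu'=\nu+d/2$, and take $\eta\in\mathbb R^d$ with $|\eta|=c_12^j$. Note that $T|\eta|^2\le1$. Let $\mathcal K_j$ be the kernel of $K_j$. The Fourier transform of $\cosh(\eta^\top s)\mathcal K_j(s)$ at $\omega$ is a positive multiple of
$$
\int_0^Tt^{\nu'-1}e^{-t(\kappa^2+|\omega|^2-|\eta|^2)}\cos(2t\eta^\top\omega)\,dt .
$$
Normalize the factor preceding the cosine to a probability density. Comparison with a gamma density gives
$$
\mathbb Et\le e\min(T,\nu'/|\omega|^2)\le e\sqrt{\nu'T}/|\omega| .
$$
Since $\cos u\ge1-|u|$, the mean of the cosine is at least $1-2ec_1\sqrt{\nu'}=1-e/3>0$. Hence $\cosh(\eta^\top s)\mathcal K_j(s)$ is a positive-definite function.

Let $E=\operatorname{diag}(e^{\eta^\top s_i})$. We have shown that the symmetric part of $EK_jE^{-1}$ is positive semidefinite. Because $\eta^\top s-|s|^2/(4t)\le t|\eta|^2\le1$, we also have $\|EK_JE^{-1}\|\le en(K_J)_{11}\le\theta/2$.

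Thus $E(K_j-K_J+D)E^{-1}$ has symmetric part at least $\theta I/2$, and its inverse has norm at most $2/\theta$. Take $\eta$ in the direction of $s_i-s_{i'}$ and read off entry $(i,i')$. ∎

### A.4 Construction of $Z$ and proof of Proposition 4

*Interpolation.* Put $J=\lceil L^2\rceil$, so that $\|K_J\|$ is smaller than every fixed power of $1/\Lambda$. Call a quantity *tiny* if it is at most $\Lambda^{O(1)}e^{-L^4}$.

At each level $0\le j\le J$, retain the dyadic cubes of side $2^{-j}$ that contain a site. Give each a tensor Chebyshev grid of a common degree $O(L^4)$, whose points we call nodes. Let $T_j$ map nodal values to the values of the piecewise interpolant at the sites. Let $P_j$ interpolate from level $j-1$ to level $j$, so that $T_{j-1}=T_jP_j$.

For $j>j_0$, let $C_j$ be the kernel matrix, on the level-$j$ nodes, of the part $4^{-j}<t\le4^{1-j}$ of (1). Set $C_j=0$ for $j\le j_0$. Quadrature gives these entries to tiny error in $\tilde O(1)$ time each.

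For $t\ge4^{-j}$, the analytic extension of $e^{-|s-s'|^2/(4t)}$ is bounded by a constant when all imaginary parts are at most $2^{-j}$. Chebyshev interpolation therefore converges geometrically, and $T_jC_jT_j^\top-(K_{j-1}-K_j)$ is tiny for $j>j_0$.

The same argument at level $j_0$ applies to the part $t>4^{-j_0}$. Multiplying $T_{j_0}$ by a Cholesky factor of that nodal matrix gives $Z$, with $q=\tilde O(2^{dj_0})$ as in (2), in $\tilde O(nq+q^3)$ time.

*Smoothing recursions.* Consider the model
$$
z_0=0,\qquad z_j=P_jz_{j-1}+N(0,C_j),\qquad g=T_Jz_J+N(0,D),
$$
with independent noises. The covariance of $T_Jz_J$ approximates $K$ accurately. Define
$$
S_j=\Big(D+\sum_{l>j}T_lC_lT_l^\top\Big)^{-1},\quad M_j=T_j^\top S_jT_j,\quad v_j=T_j^\top S_jg,\quad N_j=(I+M_jC_j)^{-1}.
$$
The resolvent identity gives $T_j^\top S_{j-1}=N_jT_j^\top S_j$. Consequently,
$$
M_{j-1}=P_j^\top N_jM_jP_j,\qquad v_{j-1}=P_j^\top N_jv_j,\qquad N_j=I-T_j^\top S_{j-1}T_jC_j. \tag{5}
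$$
Gaussian conditioning gives
$$
z_j\mid z_0,\dots,z_{j-1},g\ \sim\ N\big(N_j^\top P_jz_{j-1}+C_jN_jv_j,\ C_jN_j\big). \tag{6}
$$

By Proposition 3 and (5), the matrices $M_j,C_j,N_j$ have moderate norms. For some $\rho=O(L^4)$, their entries between nodes more than $\rho2^{-j}$ apart are tiny. Set those entries to zero and proceed from fine levels to coarse ones.

At level $j$, compute column $a$ of $N_j$ by minimizing $|(I+M_jC_j)u-e_a|$ over vectors $u$ supported within $\rho2^{-j}$ of node $a$. This least-squares problem has size $\tilde O(1)$. The truncated true column is feasible and $\|N_j\|$ is moderate. Hence the error is at most a moderate multiple of the incoming error, plus a tiny term. Then apply the first two formulas in (5).

A pass through (5) and (6) costs $\tilde O(n)$. Its error is at most $\Lambda^{O(J)}e^{-L^4}=e^{O(L^3)-L^4}$.

*Part (a).* We may add $\Lambda^{-C}I$ to $W$, because $\|G_W-G_{W'}\|\le\|K\|^2\|W-W'\|$. Take $D=W^{-1}$. By (6), $G_W$ is accurately approximated by $\sum_jG^{(j)}$, where
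$$
G^{(j)}=\Psi_jC_jN_j\Psi_j^\top,\qquad \Psi_J=T_J,\qquad\Psi_{j-1}=\Psi_jN_j^\top P_j .
$$
With the truncated matrices, $G^{(j)}=\sum_au_a\tilde u_a^\top$, summed over level-$j$ nodes. Both $u_a$ and $\tilde u_a$ vanish at sites farther than $\rho'2^{-j}$ from $a$, where $\rho'=O(\rho)$. Each $G^{(j)}$ can therefore be formed in this representation and applied in $\tilde O(n)$ time.

For a graph sum with $p$ vertices, expand every edge over the levels. There are $\tilde O(1)$ assignments of levels to edges. Fix one, and choose a spanning tree greedily, taking the finest edges first. The endpoints of a non-tree edge of level $j$ are joined by tree edges of levels at least $j$. Whenever the tree factors are nonzero, the two corresponding sites $s_i,s_{i'}$ are thus within $2p\rho'2^{-j}$ of each other.

Color the level-$j$ nodes periodically with $\tilde O(1)$ colors, so that distinct nodes of one color are more than $(2p+2)\rho'2^{-j}$ apart. For such pairs $i,i'$ the cross terms vanish, and
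$$
G^{(j)}(i,i')=\sum_{\text{colors }\chi}\Big(\sum_{a\in\chi}u_a(i)\Big)\Big(\sum_{a\in\chi}\tilde u_a(i')\Big).
$$
Substitute this for each non-tree edge and absorb the factors into the vertex weights. What remains is $\tilde O(1)$ sums over trees, each evaluated by $p-1$ matrix–vector products.

Finally,
$$
G_W^{1/2}=\frac2\pi\int_0^\infty G_{W+u^2I}\,du,\qquad
\log\det(I+WK)=\int_0^1\operatorname{tr}(WG_{uW})\,du .
$$
The diagonal of $G_{uW}$ is the graph sum of a loop. Discard $u$ outside $[\Lambda^{-C'},\Lambda^{C'}]$ for a large constant $C'$. Both integrands are analytic and moderate for $|\arg u|\le\pi/4$, so $O(L)$ Gauss–Legendre nodes on each dyadic interval suffice.

*Part (b).* Use $g+tg'$ as the observation, and let $\hat z_j$ be the means computed from (6). Then $y(t)$ is accurately given by $D^{-1}(g+tg'-T_J\hat z_J)$.

The *halo* of a level-$j$ cube is the set of level-$j$ nodes within $2\rho2^{-j}$ of it. By (6), the values of $\hat z_j$ on a halo are affine in $t$ and in the values of $\hat z_{j-1}$ on the parent's halo. Any $y_i(t)$ can therefore be computed along one root-to-leaf path.

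Fix an even integer $k\ge1/\gamma$. For each cube $Q$, store the computed $\sum_{s_i\in Q}r_i^k$ as a polynomial in $t$ and the halo values. It has $\tilde O(1)$ coefficients and is obtained from the children's polynomials by affine substitution. Within each finest cube, store partial sums over the sites in a balanced binary tree.

A change at index $i$ affects the stored level-$j$ quantities only within distance $O(\rho2^{-j})$ of $s_i$, because the ranges at finer levels form a geometric series. An update thus costs $\tilde O(1)$. The stored quantities depend only on the current data, so errors do not accumulate.

To search, descend from the root, always entering the child with the largest average of $r_i^k$. The site reached has $r_i^k\ge\|r\|_\infty^k/n$ for the computed values, which are accurate. ∎

### A.5 Proof of Proposition 5

*Interpolation at fixed mean.* Put $\bar f=K^{1/2}m$, $W=\operatorname{diag}V_i''(\bar f_i)$, and $H=I+K^{1/2}WK^{1/2}$. Let $R_i(y)$ be $V_i(\bar f_i+y)$ minus its quadratic Taylor polynomial at $y=0$.

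Let $U_0$ be the quadratic Taylor polynomial of $U$ at $m$, and put $U_\theta=(1-\theta)U_0+\theta U$ for $\theta\in[0,1]$. Let $\xi$ follow the exponential tilt of $e^{-U_\theta}$ with mean $m$, and put $Y=K^{1/2}(\xi-m)$. Differentiating the Legendre transform in $\theta$ and using (4) gives
$$
\begin{aligned}
\Gamma(m)&=U(m)+\tfrac12\log\det(I+WK)+\int_0^1\sum_i\mathbb E_\theta R_i(Y_i)\,d\theta,\\
\nabla\Gamma(m)&=m+K^{1/2}\{V'(\bar f)+\mathbb E_1R'(Y)\},
\end{aligned}\tag{7}
$$
where $V'$ and $R'$ act entrywise.

Write $\Xi\prec y$ if $\|\Xi\|_{L^p}=O(\Lambda^{1/p}y)$ for every fixed $p$, uniformly in all parameters. This relation is preserved by products, by integrals over bounded intervals, and by maxima of $n$ terms. It also absorbs powers of $L$. Since $\nabla^2U_\theta\succeq I$ and $K_{ii}\le\sigma^2$, (F2) gives $\|Y\|_\infty\prec\sigma$.

Put $X=H^{1/2}(\xi-m)$ and $A=K^{1/2}H^{-1/2}$. Then $Y=AX$, $|X|\prec n$, and $AA^\top=G_W\preceq K$. In particular, the rows of $A$ have norm at most $\sigma$, and $\|A\|^2\le n$. Since $A^\top WA\preceq I$, Proposition 2 gives $A^\top\operatorname{diag}(w_i(\bar f_i))A\preceq3I$.

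Fix a large integer $k$, and let $\tilde R_i$ be the Taylor polynomial of $R_i$ of degree $k+1$. Proposition 2 now yields
$$
\big\|A^\top\operatorname{diag}(\tilde R''(y))A\big\|\le\tilde O(1)\big(\|y\|_\infty+\|y\|_\infty^k\big)\qquad(y\in\mathbb R^n). \tag{8}
$$

*A stationary dynamics.* Both $X$ and its score have mean zero. The negative score is therefore $X+\mathcal N(X)$, where
$$
\mathcal N(X)=\theta A^\top\{R'(AX)-\mathbb ER'(AX)\}.
$$
Start from the law of $X$ and solve $\ddot X=-X-\mathcal N(X)$. At each time $t_l=l\pi/2$, $l\ge0$, set the velocity to an independent standard normal vector $v_l$. The force is globally Lipschitz, and Hamiltonian flow preserves the joint law of position and velocity. Hence $X(t)$ has the law of $X$ for every $t$.

Apply variation of constants on two consecutive intervals. Because $\cos(\pi/2)=0$, the starting position drops out. For $t\in[t_l,t_{l+1}]$ and $l\ge1$,
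$$
X(t)=v_{l-1}\cos(t-t_l)+v_l\sin(t-t_l)-\int_{t_{l-1}}^t\chi(t,u)\,\mathcal N(X(u))\,du. \tag{9}
$$
Here $\chi(t,u)=\cos(t-t_l)\sin(t_l-u)$ for $u<t_l$, and $\chi(t,u)=\sin(t-u)$ otherwise.

Set $X_0=0$. For $t\ge(r+1)\pi$, define $X_{r+1}(t)$ by the right side of (9), with $\mathcal N(X(u))$ replaced by
$$
\theta A^\top\{\tilde R'(AX_r(u))-\mathbb E\tilde R'(AX_r(u))\}.
$$
Each $X_r(t)$ is a mean-zero polynomial in the velocities $v=(v_l)$.

*Error of the iteration.* We claim that, for $r\le k$ and $r\pi\le t\le k\pi$,
$$
\|\partial X_r(t)/\partial v\|\prec1,\qquad\|AX_r(t)\|_\infty\prec\sigma,\qquad|X(t)-X_r(t)|\prec n\sigma^r. \tag{10}
$$
The case $r=0$ has been shown. Assume (10) for some $r<k$.

The centering terms are deterministic, so the chain rule and (8) give the first bound for $r+1$. Each coordinate of $AX_{r+1}(t)$ then has mean zero and a gradient of norm $\prec\sigma$. The second bound follows from (F4).

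For the third bound, subtract the definition of $X_{r+1}$ from (9). Taylor's theorem gives $|A^\top(R'-\tilde R')(AX)|\prec n\sigma^{k+1}$. Applying (8) along the segment from $X_r$ to $X$ gives
$$
\big|A^\top\{\tilde R'(AX)-\tilde R'(AX_r)\}\big|\prec\sigma\cdot n\sigma^r .
$$
The same bounds hold for the expectations of these vectors. This proves (10).

Thus $\tilde Y=AX_k(k\pi)$ is coupled to $Y=AX(k\pi)$ with $|Y-\tilde Y|\prec n^{3/2}\sigma^k$. Replacing $(R,Y)$ by $(\tilde R,\tilde Y)$ in (7) causes an error $O(\Lambda^3\sigma^k)=O(\Lambda^{3-\gamma k})$. This is accurate for a sufficiently large constant $k$.

*Evaluation.* The recursion for $AX_r$ involves only $G_W$, the derivatives of the $V_i$ at $\bar f$, and the independent vectors $Av_l\sim N(0,G_W)$. By induction, $AX_r(t)$ is a combination of $O(1)$ graph sums whose vertex weights are products of these derivatives and vectors. Indeed, an entrywise product identifies roots, and multiplication by $G_W$ attaches a new root. An expectation replaces pairs of Gaussian weights by edges, by Isserlis' formula. All three operations preserve connectedness.

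On each $[t_l,t_{l+1}]$, the coefficients are polynomials in $\theta,t,\sin t,\cos t$ that do not depend on the input. All integrals over time and $\theta$ are therefore fixed constants. Proposition 4(a) now evaluates (7) in $\tilde O(n)$ time, using $K^{1/2}=G_0^{1/2}$.

For a sample, take $\theta=1$, generate the vectors $Av_l$ using $G_W^{1/2}$, and return $\bar f+\tilde Y$. ∎

### A.6 Proof of Proposition 6

*The iteration.* Put $n'=2n$. Let $p\in\mathbb R_+^{n'}$ contain the lower and upper slacks of $y$, and let $\lambda=(\lambda^+,\lambda^-)$ be positive multipliers with
$$
(K+D)y+g=\lambda^+-\lambda^-. \tag{11}
$$
Let $\omega=10\log(4n')$ and $h=\vartheta/\omega$, where $\vartheta$ is a small absolute constant. For $\mu>0$, define
$$
u_i=\log\frac{p_i\lambda_i}{\mu},\quad\psi_i=\sinh(\omega u_i),\quad S=(n'+|\psi|^2)^{1/2},\quad\Xi=\sum_i\cosh(\omega u_i).
$$
We maintain $\Xi\le2n'$, which implies $\|u\|_\infty\le0.1$. To start, put $y$ at the center of the box. Let $\lambda$ be $\mu/p$ plus the positive and negative parts of the left side of (11), with $\mu$ large but moderate.

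Bars denote the values stored when an index was last *refreshed*, and $\bar S=(n'+|\bar\psi|^2)^{1/2}$. All indices are refreshed whenever $\mu$ has decreased by a further factor $e^h$. Additional refreshes, described below, ensure that $p_i/\bar p_i$ and $\lambda_i/\bar\lambda_i$ lie in $[1-h,1+h]$ before each step. A step preserves (11) and satisfies
$$
\frac{\Delta p_i}{\bar p_i}+\frac{\Delta\lambda_i}{\bar\lambda_i}=-\frac{h\bar\psi_i}{\bar S},\qquad \Delta\log\mu=-\frac h{4\sqrt{n'}}. \tag{12}
$$

We have $\Delta p^\top\Delta\lambda=\Delta y^\top(K+D)\Delta y\ge0$ and $\bar p_i\bar\lambda_i/\mu\in[e^{-0.2},e^{0.2}]$. Squaring (12) and summing with weights $\bar p_i\bar\lambda_i$ gives
$$
|\Delta p/\bar p|^2+|\Delta\lambda/\bar\lambda|^2\le2h^2. \tag{13}
$$
In particular, positivity is preserved.

Since $|\bar\psi_i-\psi_i|=O(\vartheta)\cosh(\omega u_i)$, we have $|\bar\psi/\bar S-\psi/S|=O(\vartheta)$. Hence $\Delta u=-h\psi/S+e$ with $|e|\le h(1/4+O(\vartheta))$. Taylor expansion gives
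$$
\Delta\Xi\le\vartheta\Big\{-\frac{|\psi|^2}S+\frac S4+O(\vartheta)S\Big\}\le\vartheta\Big(\frac{n'}S-\frac S2\Big).
$$
Because $\Xi\le\sqrt{n'}S$, this is negative when $\Xi>\sqrt2\,n'$. It is always at most $\vartheta\sqrt{n'}$. Thus $\Xi\le2n'$ persists.

After $O(\sqrt nL/h)$ steps, the duality gap $p^\top\lambda\le2n'\mu$ is below $\Lambda^{-C}$. Strong convexity then makes $y$ accurate.

*Implementation.* For each coordinate, one of the two slacks is at least $1/2$. Together with (11) and $p_i\lambda_i\asymp\mu$, this shows that all $p_i,\lambda_i$ and their reciprocals stay moderate.

Let $t$ be the running sum of $h/\bar S$, and let $\bar t_i$ be its value at the last refresh of $i$. Summing (12) gives
$$
p_i/\bar p_i+\lambda_i/\bar\lambda_i=2-(t-\bar t_i)\bar\psi_i .
$$
Eliminating $\lambda$ from (11) yields $(K+D+\bar D)y=g_0+tg_1$, where $\bar D$ is positive and diagonal. A step changes only $t$ and $\mu$. A refresh changes $\bar S$ and one entry of each of $\bar D,g_0,g_1$.

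The four families of deviations $p_i^\pm/\bar p_i^\pm-1$ and $\lambda_i^\pm/\bar\lambda_i^\pm-1$ are affine in $y_i$ and $t$. After each step, search each family by Proposition 4(b). Refresh any returned index whose deviation exceeds $hn^{-\gamma}/2$ in absolute value, and repeat until there is none. All deviations are then at most $h$.

Refreshes use accurate values rather than exact ones. They therefore move the iterate by an arbitrarily small power of $1/\Lambda$, which is absorbed in $e$.

By (13), the total relative movement over all steps and indices is $O(nL)$. Each triggered refresh requires movement $\Omega(hn^{-\gamma})$ of its index since the previous refresh. There are thus $\tilde O(n^{1+\gamma})$ refreshes, including the global ones, and each costs $\tilde O(1)$. ∎

### A.7 Proof of Proposition 7

*Hessian comparison.* For $f=K^{1/2}\xi$, define
$$
\Omega(\xi)=I+K^{1/2}\operatorname{diag}(w_i(f_i))K^{1/2}.
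$$
Proposition 2 and $\|K\|\le\Lambda$ give $\Omega/2\preceq\nabla^2U\preceq O(L)\,\Omega$.

By (F2), under $\pi_m$ we have $\|K^{1/2}(\xi-m)\|_\infty\le L^{-1/2}$ except with probability $2ne^{-1/(2L\sigma^2)}$. On this event, $\Omega(\xi)$ and $\Omega(m)$ are within constant factors of each other, because $\log w_i$ is $\sqrt{2L}$-Lipschitz. All these matrices lie between $I$ and $(1+2n)I$, so the exceptional event contributes negligibly to the expectations in (F3). By (4), for all $m$,
$$
\Omega(m)/O(1)\preceq\nabla^2\Gamma(m)\preceq O(L)\,\Omega(m).
$$

Define the mirror map
$$
\Theta(\xi)=\tfrac12|\xi|^2+\tfrac12\sum_i\sum_{l=0}^{\lceil L\rceil}e^{-l}\Big\{(a_i+\sqrt{2l}-f_i)_+^2+(f_i-b_i+\sqrt{2l})_+^2\Big\},
$$
omitting terms with infinite limits. At site $i$, a term of index $l$ is active if $l>\ell_i(f_i)^2/2$, and none is active if $l<\ell_i(f_i)^2/2$. The curvature at that site, plus $1/\Lambda$, is therefore within constant factors of $w_i(f_i)$. Hence the Bregman divergences of $\Gamma$ and $\Theta$ satisfy
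$$
\varkappa^{-1}D_\Theta\le D_\Gamma\le\varkappa D_\Theta,\qquad1\le\varkappa=O(L). \tag{14}
$$

*One step.* Consider minimizing $\Theta(\xi)-g^\top\xi$ for moderate $g$. Dualize each term using
$$
\tfrac12e^{-l}\big(\pm(f_i-t)\big)_+^2=\max_{\pm y\ge0}\{y(f_i-t)-\tfrac12e^ly^2\}.
$$
Let $E$ sum the dual variables belonging to each site. The minimizer is $\xi=g-K^{1/2}Ey$, where $y$ solves a quadratic program on an orthant with Hessian $E^\top KE+\operatorname{diag}(e^l)$.

The matrix $E^\top KE$ is the fine covariance on $O(nL)$ repeated sites. The Hessian is at least $I$, so the solution is moderate and the orthant can be replaced by a moderate box. Proposition 6 solves this problem in $\tilde O(n^{1+\gamma})$ time.

*Convergence.* The point $m^*$ is the mean of the density proportional to $e^{-U}$. It is moderate by (F1) and the bound on $V_i'$. Starting from $m_0=0$, use Proposition 5 and the preceding step to compute $m_{t+1}$ with
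$$
\varkappa\{\nabla\Theta(m_t)-\nabla\Theta(m_{t+1})\}=\nabla\Gamma(m_t)+e_t,\qquad|e_t|\le\eta=\Lambda^{-C}.
$$
Put $\mathcal B_t=D_\Theta(m^*,m_t)\ge|m^*-m_t|^2/2$. The three-point identity gives
$$
\begin{aligned}
\varkappa\{\mathcal B_{t+1}-\mathcal B_t+D_\Theta(m_{t+1},m_t)\}
={}&\Gamma(m^*)-\Gamma(m_{t+1})-D_\Gamma(m^*,m_t)\\
&+D_\Gamma(m_{t+1},m_t)+e_t^\top(m^*-m_{t+1}).
\end{aligned}
$$
By (14), $\mathcal B_{t+1}\le(1-\varkappa^{-2})\mathcal B_t+\eta\sqrt{2\mathcal B_{t+1}}/\varkappa$. The last term is at most $\mathcal B_{t+1}/(2\varkappa^2)+\eta^2$, so
$$
\mathcal B_{t+1}\le\big(1-\tfrac12\varkappa^{-2}\big)\mathcal B_t+2\eta^2 .
$$
The iterates stay in a fixed moderate ball, and $O(L^3)$ steps give $m^*$ accurately. Since $\nabla^2\Gamma$ is moderate, Proposition 5 then gives $\Gamma(m^*)$ accurately. ∎

### A.8 Proof of Proposition 8

We use the following mixing bound (Lovász and Vempala, 2006; in this form, Belloni et al., 2015, Theorem 4). Let $\pi$ be log-concave on $\mathbb R^q$ with $\mathbb E|x-\mathbb Ex|^2\le R^2$, and suppose that its level set of probability $1/8$ contains a ball of radius $r$. From an initial law $\pi_0$ with $\int(d\pi_0/d\pi)\,d\pi_0\le M$, hit-and-run reaches total variation $\eta$ in
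$$
O\big(q^2(R/r)^2\log^5(MqR/(r\eta))\big)
$$
steps. If $\operatorname{Cov}(\pi)$ is within constant factors of $I$, then $R/r=O(\sqrt q)$ (Lovász and Vempala, 2007, Section 5).

*Annealing.* By (F1) and (F2), we may restrict $e^{-F}$ to a ball of moderate radius. On that ball, let $\pi_\beta\propto e^{-\beta F}$ and $\mathcal Z(\beta)=\int e^{-\beta(F-\min F)}$. The function $\mathcal Z$ is decreasing. Contracting the ball toward the minimizer and using convexity shows that $\beta^q\mathcal Z(\beta)$ is increasing. For $\beta\le\beta'\le(1+1/(2q))\beta$, it follows that
$$
\pi_{\beta'}\le2\pi_\beta,\qquad
\int\frac{\pi_\beta^2}{\pi_{\beta'}}=\frac{\mathcal Z(2\beta-\beta')\mathcal Z(\beta')}{\mathcal Z(\beta)^2}\le2. \tag{15}
$$
A univariate log-concave density with variance $s^2$ is bounded by $1/s$, and a density bounded by $2/s$ has variance at least $s^2/48$. So (15) also gives
$$
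\operatorname{Cov}(\pi_\beta)/48\preceq\operatorname{Cov}(\pi_{\beta'})\preceq2\operatorname{Cov}(\pi_\beta).
$$

Start at an inverse-moderate $\beta$ for which $\pi_\beta$ is accurately uniform, and reach $\beta=1$ in $T=O(qL)$ stages. At each stage, whiten using the empirical covariance of $(qL)^{O(1)}$ independent draws from the preceding stage. Log-concave laws have exponential tails, so this estimate is within a factor two except with probability $\Lambda^{-C}$. The mixing bound then applies with $M=2$. Generate every new draw by a fresh run through the earlier stages, reusing their whitening matrices. The total number of steps is $(qL)^{O(1)}$.

*Inexact evaluations.* Each step requires a draw from $e^{-\beta F}$ on a chord. Divide the chord into equal cells of length $\Delta\asymp\Lambda^{-C'}$, or sample uniformly if it is shorter than one cell. The gradient of $F$ is moderate on the ball, so the resulting piecewise constant density is accurate.

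Second differences of $F$ at the cell midpoints are at least $\Delta^2$. Evaluations with error at most $\Delta^2/4$ therefore still form a convex sequence. Binary search finds its minimum and the range on which $\beta F$ exceeds that minimum by at most $C''L$. For large $C''$, the mass outside this range is negligible. By convexity, uniform rejection sampling on the range accepts with probability $\Omega(1/L)$. Each step can thus be simulated within total variation $\Lambda^{-C}$ using $O(L^2)$ evaluations.

*Integration.* The ratio $\int e^{-\beta'F}/\int e^{-\beta F}$ is the mean of $e^{-(\beta'-\beta)F}$ under $\pi_\beta$. By (15), this variable has relative second moment at most two. With $O(T/\varepsilon^2)$ independent draws per stage, the product of the sample means has relative variance at most $\varepsilon^2/100$. Chebyshev's inequality completes the proof, since the total number of steps is moderate and their errors can be made negligible. ∎

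### A.9 Proof of Theorem 1

Both $\Sigma$ and $\Sigma'$ are at least $I$, their difference is tiny, and $r_0^2\le n\Lambda^2$. Proposition 1 and Pinsker's inequality allow us to work with $\Sigma'$.

By Prékopa's theorem, $F-|\cdot|^2/2$ is convex. Differentiating (3) gives
$$
\nabla F=\zeta+Z^\top\mathbb EV',\qquad
\nabla^2F=I+Z^\top\{\mathbb E\operatorname{diag}V''-\operatorname{Cov}V'\}Z\preceq I+Z^\top Z,
$$
with moments taken under the density proportional to $e^{-U}$. Thus $\nabla F(0)$ and $\nabla^2F$ are moderate, and Proposition 8 applies.

By Proposition 7, each evaluation of $F$ costs $\tilde O(nq+n^{1+\gamma})$. For an absolute constant $c$, the total cost of estimation is therefore
$$
\tilde O(n^{1+\gamma}q^c\varepsilon^{-2})=\tilde O\big(n\,\varepsilon^{-2}\Lambda^{\gamma(1+cd/\nu)}\tau^{-cd/\nu}\big).
$$
Choosing $\gamma(1+cd/\nu)<\delta$ proves part 1.

For part 2, condition on $a\le x\le b$. Then $\zeta$ has density proportional to $e^{-F}$, and $\xi$ given $\zeta$ has law $\pi_{m^*}$. Given both, the $x_i$ are the independent truncated normals in Algorithm 1. It remains to bound the error in each of these three draws.

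Proposition 8 handles $\zeta$. For the computed minimizer $\hat m$, the divergence $\mathrm{KL}(\pi_{\hat m}\|\pi_{m^*})=\Gamma(\hat m)-\Gamma(m^*)$ is at most $\Lambda^{-C}$. Proposition 5 then produces $f$ with expected coupling error at most $\Lambda^{-C}$.

Finally, truncated unit normals have variance at most one. The laws of $x$ given two vectors $f,f'$ therefore have KL divergence at most $|f-f'|^2/2$, and total-variation distance at most $|f-f'|/2$. The errors sum to less than $\varepsilon$. The cost is as in part 1, without the factor $\varepsilon^{-2}$. ∎

### A.10 Proof of Proposition 9

The gradient of $\log\mathcal L$ is $-\mathbb E(\Sigma^{-1}x)_{1:n_1}$ under the conditional truncated law. That law has a moderate mode, so by (F1) the gradient is moderate in a unit neighborhood of $z$.

Replace each observation by the interval $[z_i,z_i+w]$ with $w=\Lambda^{-C}$. The resulting rectangle has probability $w^{n_1}\mathcal L(z)\{1+O(\Lambda^{O(1)}w)\}$. Take $C$ large, apply Theorem 1 with accuracy $\varepsilon/2$, and divide by $w^{n_1}$. ∎
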